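# A PTAS for minimizing the total weighted completion time on unrelated machines with Monge structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the scheduling of jobs with release dates on unrelated parallel machines with the objective of minimizing the total weighted completion time. We give a deterministic polynomial time approximation scheme for all instances in which the logarithms of the processing times form a Monge matrix. The number of machines is part of the input, and the processing time matrix may have arbitrary rank. The class contains identical and uniformly related machines and, more generally, all matrices of rank at most two. We also show that, under the Exponential Time Hypothesis, there is no polynomial time approximation scheme for rank three, even without release dates. Under this hypothesis, the problem restricted to rank at most $d$ therefore has such a scheme if and only if $d\le 2$.

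**Key words:** scheduling theory, approximation scheme, unrelated machines, Monge matrix, low rank, Exponential Time Hypothesis

## 1 Introduction

**The problem.** There are $n$ jobs and $m$ machines. Job $j$ has a weight $w_j>0$ and a release date $r_j\ge0$. It must run without interruption on one machine, starting at time $r_j$ or later, and it takes $p_{ij}>0$ time units on machine $i$. A machine handles one job at a time. We allow $p_{ij}=\infty$, provided that each job has some finite processing time. The objective is to minimize $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$. This problem is denoted by $\mathrm R\,|\,r_j\,|\sum w_jC_j$.

We call an instance *Monge* if its machines and jobs are numbered such that

$$p_{ij}\,p_{i'j'}\;\le\;p_{ij'}\,p_{i'j}\qquad\text{for all } i\le i' \text{ and } j\le j'. \tag{1}$$

This is the Monge property [4] for the matrix $(\log p_{ij})$. It says that machines with higher numbers have a comparative advantage on jobs with higher numbers. We assume that the numbering is given. Examples are:

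- identical and uniformly related machines;
- all finite matrices $(p_{ij})$ of rank at most two, after sorting (Lemma 2.1);
- related machines on which job $j$ is restricted to an interval of machines whose two endpoints are nondecreasing in $j$;
- processing times $p_{ij}=p_j\,\varphi(x_i-y_j)/s_i$, where $\log\varphi$ is convex and the numbers $x_i$ and $y_j$ are sorted. Such matrices can have full rank.

**Complexity of the problem.** The problem is strongly NP-hard already on identical machines without release dates. For that case, Skutella & Woeginger [21] found a *polynomial time approximation scheme* (PTAS), that is, a polynomial time $(1+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$. For general unrelated machines, Hoogeveen, Schuurman, & Woeginger [12] showed that no PTAS exists unless P=NP. We ask how different the machines may be before approximation schemes cease to exist.

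**Known approximation results.** Afrati et al. [1] give schemes for identical machines with release dates and for a fixed number of unrelated machines. Chekuri & Khanna [5] give a scheme for related machines with release dates, and Epstein & Levin [9] obtain faster schemes. For general unrelated machines there are constant ratios, among them $2$ by Skutella [20] and $1.8687$ by Im & Li [13]. Without release dates, Tong & Xu [22] recently obtained $1.3168+\varepsilon$.

Bhaskara, Krishnaswamy, Talwar, & Wieder [3] proposed the rank of $(p_{ij})$ as a measure of how unrelated the machines are. Rank one means related machines. For the makespan objective they give a quasi-polynomial scheme for rank two. Makespan minimization is APX-hard for rank three, see Chen, Ye, & Zhang [7] and Chen, Marx, Ye, & Zhang [6]. Such hardness results do not carry over to our objective, since a single overloaded machine spoils the makespan but may hardly affect a sum. To our knowledge, no PTAS for the total weighted completion time was known for rank two, and none had been ruled out for rank three.

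**Contribution of this paper.** Our main result is a PTAS for Monge instances of $\mathrm R\,|\,r_j\,|\sum w_jC_j$ (Theorem 4.1). It contains the known existence results for identical and related machines, and it covers rank two. The degree of the polynomial depends on $\varepsilon$.

Our second result concerns rank three (Theorem 5.3). Assume the Exponential Time Hypothesis (ETH), which states that 3-SAT cannot be solved in time subexponential in the number of variables. Then some fixed accuracy cannot be achieved in time $2^{(\log L)^{2-c}}$ for any $c>0$, where $L$ is the input length. This holds without release dates.

The scheme follows the two-step plan of [21]: solve a case with bounded ratios $w_j/p_{ij}$, and concatenate partial schedules along a shifted geometric partition. On unrelated machines a job has no single ratio. We therefore partition time, as Sitters [19] does for minimum latency problems, and compute a separate range of ratios for each machine. Logarithmically many weight classes remain, and they interact. The main work is to show that a dynamic program needs only a constant number of bits for each of them.

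We also use machine patterns as in Alon et al. [2], linear grouping [10], and the rounding of Shmoys & Tardos [18]. The lower bound uses exponentially spaced coordinates as in [3, 7].

**Organization of the paper.** Section 2 collects elementary tools. Section 3 treats a single time window, and Section 4 combines the windows into the approximation scheme. Section 5 proves the lower bound.

## 2 Preliminaries

Property (1) is preserved when jobs are deleted and when rows or columns are multiplied by positive numbers.

**Lemma 2.1.** *If $(p_{ij})$ is finite and has rank at most two, then a numbering that satisfies (1) can be found in polynomial time.*

*Proof.* Write $p_{ij}=\langle b_i,a_j\rangle$ with $a_j,b_i\in\mathbb Q^2$. All these products are positive, so the $b_i$ lie in an open half-plane, and so do the $a_j$. Sort the $b_i$ counterclockwise and the $a_j$ clockwise. Then $p_{ij}p_{i'j'}-p_{ij'}p_{i'j}=\det(b_i,b_{i'})\det(a_j,a_{j'})\le0$. □

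The *greedy cover* $A_1,A_2,\dots$ of a finite family of integer intervals is built as follows. In step $k$, let $x_k$ be the leftmost point of the union of the family that is not yet covered. Among the members containing $x_k$, let $A_k$ be one that reaches furthest to the right. Let $A_k^+$ be the smallest interval containing all $A_{k'}$ with $|k'-k|\le2$.

**Lemma 2.2.** *A member of the family that meets $A_k$ is contained in $A_k^+$. Every point lies in at most six of the intervals $A_k^+$.*

*Proof.* A member containing $x_k$ ends before $x_{k+1}$. Hence no member contains two of the points $x_k$, and $A_{k+1}$ begins after $x_k$. A member meeting $A_k$ and $A_{k'}$ with $k<k'$ contains $x_{k+1},\dots,x_{k'-1}$, so $k'\le k+2$. Each member is covered by the $A_k$ that it meets, which gives the first claim. Moreover, $A_k$ ends before $A_{k+2}$ begins. Thus $A_k^+$ and $A_{k'}^+$ are disjoint for $k'\ge k+6$. □

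The next lemma is a fractional form of linear grouping.

**Lemma 2.3.** *Let a sequence of elements be cut into consecutive runs. Suppose that the elements exchange flow with some partners, and that each run carries at most $h$ units. After dropping at most $h$ units, we can reattach the remaining flow so that every portion keeps its partner, every portion moves to a strictly later run, and no element carries more flow than before.*

*Proof.* Lay out the flow on an interval $[0,F)$ in the order of the elements. Attach the partner at position $x<F-h$ to the element at position $x+h$. □

Finally, we define the *window problem*. Here the total weight is at most $1$. We are given a fixed piecewise linear, nonincreasing function $g:[0,\infty)\to[0,1]$ with Lipschitz constant $1$ and with $g(t)=0$ for $t\ge1$. The task is to schedule a subset of the jobs so as to maximize the *profit* $\sum_j w_j\,g(C_j)$ of this subset. We may assume that all scheduled jobs finish by time $1$. Discarding jobs of total weight $x$ loses at most $x$, and so does delaying every job by at most $x$.

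## 3 The approximation scheme for a single time window

We solve the window problem for Monge instances with additive error $O(\delta)$, where the implied constant is absolute. Let $\delta\le\frac14$ with $1/\delta$ integral, and put

$$\rho:=1+\delta,\qquad D:=\delta^{-2},\qquad M:=6\delta^{-3},\qquad K:=M/\delta,\qquad N:=n+m .$$

A *constant* may depend on $\delta$, and so may the implied constants in $O(1)$ and $O(\log N)$.

We discard the jobs with $w_j<\delta/n$ or $r_j\ge1$. We round weights down to powers of $\rho$ and release dates up to multiples of $\delta$. This loses $O(\delta)$. Processing times are not rounded.

### 3.1 Bounding the ratios

We assign to each machine a *mass* $W_i$ and work with the numbers

$$q_{ij}:=p_{ij}W_i/w_j ,$$

which again satisfy (1). A pair $(i,j)$ is *comparable* if $w_j\le W_i$. It is *low* if it is comparable and $q_{ij}\le\delta$. The following lemma does not use (1).

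**Lemma 3.1.** *In polynomial time we can withdraw some jobs and compute masses $W_i\ge\delta/m$, which are powers of $\rho$ with $\sum_iW_i\le M$, such that the remaining instance has the following properties.*

(a) *Every job is in fewer than $D$ low pairs. The low pairs of each machine have total processing time at most $2\delta$.*

(b) *Some schedule within $2\delta$ of the optimum uses only comparable pairs with $q_{ij}\le K$.*

(c) *A schedule with additive error $x$ can be turned in polynomial time into a schedule for the full instance with additive error $x+O(\delta)$.*

*Proof.* The machines select sets $F_i$ of jobs, one machine after another. Machine $i$ considers the jobs with $p_{ij}\le\delta$ that have so far been selected fewer than $D$ times. It takes them in nonincreasing order of $w_j/p_{ij}$ until their total processing time reaches $\delta$ or none is left. Thus $F_i$ needs at most $2\delta$ time units. Let $\lambda_i:=w(F_i)/\delta$. The jobs that are selected $D$ times are withdrawn.

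Next, the remaining jobs claim machines, in nonincreasing order of weight. Job $j$ claims the $1/\delta$ unclaimed machines with smallest $p_{ij}$, or all unclaimed machines if there are fewer. Let $\kappa_i$ be the weight of the job that claims $i$, and let $\kappa_i:=0$ if there is none. Let $W_i$ be $\max\{\lambda_i,\kappa_i,\delta/m\}$ rounded up to a power of $\rho$. Then $\sum_iW_i\le\rho\,(D/\delta+1/\delta+\delta)\le M$.

(a) A low pair has $p_{ij}\le\delta$ and $w_j/p_{ij}>W_i$. If $j\notin F_i$, then $F_i$ has processing time at least $\delta$ and consists of jobs with ratio at least $w_j/p_{ij}$. This gives $\lambda_i\ge w_j/p_{ij}>W_i$, a contradiction. Hence $j\in F_i$, and both claims follow.

(b) Suppose that an optimal schedule runs $j$ on a machine $i$ with $W_i<w_j$. Then $i$ was still unclaimed after the turn of $j$. So $j$ has claimed $1/\delta$ machines that are at least as fast for it as $i$. Move every such job to a uniformly random one of its claimed machines, start it at its release date, and discard the unmoved jobs on that machine. Each machine is claimed at most once, so an unmoved job is discarded with probability at most $\delta$. Fix an outcome with loss at most $\delta$. Now all used pairs are comparable. The jobs on machine $i$ with $q_{ij}>K$ weigh at most $W_i/K$, since their processing times add up to at most $1$. Discarding them loses at most $M/K=\delta$.

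(c) Open each machine independently with probability $\delta$. An opened machine $i$ discards its jobs and runs the withdrawn jobs of $F_i$ in order of release dates. Each of them finishes by $r_j+2\delta$. A withdrawn job is run by no machine with probability $(1-\delta)^D\le\delta$, and it earns at most $w_jg(r_j)$ in any schedule. The expected loss is thus $O(\delta)$. The method of conditional expectations makes the choice deterministic. □

From now on we consider the remaining instance and denote its optimum by $\mathrm{opt}$. We say that $i$ and $j$ are *neighbors* if they are comparable and $q_{ij}\le2K$. A pair of neighbors is *tiny* if $q_{ij}\le\delta/2$, and *regular* otherwise. Jobs and machines without neighbors are ignored. The values that occur as weights or masses are called *levels*. There are $O(\log N)$ levels.

### 3.2 A relaxation

A *box type* is a tuple $(s,t,\theta,\omega)$. Here $0\le s\le t\le1/\delta$ are integers, and $\theta$ is a power of $\rho$ in $[\delta/2,\rho K]$. The entry $\omega$ is either a power of $\rho$ in $[\eta,1]$ or the symbol $*$. The constant $\eta>0$ is chosen such that $\rho K\eta$ times the number of triples $(s,t,\theta)$ is at most $\delta$.

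Job $j$ *suits* this type on machine $i$ if $r_j\le s\delta$ and either $w_j/W_i=\omega$, or $\omega=*$ and $w_j/W_i<\eta$.

A *box* has a type and a capacity $c\ge0$. The capacity is an integer multiple of $\omega$, or of $\eta$ if $\omega=*$. The length of the box is $\theta c$. A *pattern* is a sequence of boxes of distinct types that can be executed in this order with each box inside its interval $[s\delta,(t+2)\delta]$. The capacities in a pattern add up to at most $3/\delta$. So there are only constantly many patterns.

A *relaxed schedule* chooses a pattern for each machine and sends flow from the jobs to boxes that they suit. Job $j$ sends at most $w_j$ units. Flow from $j$ to a box on machine $i$ is of one of two sorts:

- *free* flow requires that $(i,j)$ is low;
- *charged* flow requires that $q_{ij}\le\rho^2\theta$.

A box of capacity $c$ on machine $i$ receives at most $cW_i$ units of charged flow. Every unit of flow earns $g(t\delta)$. Since $\rho^3\le2$, flow only runs between neighbors.

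**Lemma 3.2.** (a) *There is a relaxed schedule of profit $\mathrm{opt}-O(\delta)$ in which free flow uses only tiny pairs and charged flow satisfies $q_{ij}\le\theta$.*

(b) *Any relaxed schedule can be turned into a schedule in polynomial time with loss $O(\delta)$.*

*Proof.* (a) Take the schedule of Lemma 3.1(b). For a job with start time $S_j$, let $s:=\lfloor S_j/\delta\rfloor$ and $t:=\lceil C_j/\delta\rceil$. Let $\theta$ be $\max\{q_{ij},\delta/2\}$ rounded up to a power of $\rho$, and choose $\omega$ so that the job suits the type. The job sends its whole weight to this box. The flow is free if the pair is tiny, and charged otherwise.

On each machine, the jobs with equal $(s,t)$ are consecutive and are released by time $s\delta$. We can therefore sort them by type within $[s\delta,t\delta]$. Replacing $q_{ij}$ by $\theta$ for the charged jobs stretches time by at most $\rho$, which causes a delay of at most $\delta$. Rounding the capacities of the $*$-boxes up to multiples of $\eta$ adds at most $\delta$ more. Thus we obtain patterns, and the profit drops by at most $\delta$.

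(b) We proceed as in [18]. View a flow of $x$ units from $j$ as the fraction $x/w_j$ of this job. In each box, sort the charged fractions by nonincreasing job weight and fill them in this order into slots of size one. Give every free fraction a slot of its own. This is a fractional matching between jobs and slots. Hence an integral matching within its support has at least the same profit.

A box with numerical $\omega$ has at most $c/\omega$ charged slots, so its capacity is respected. In a $*$-box, the job matched to a charged slot weighs no more than the average of the preceding slot. So the bound $cW_i$ is exceeded by at most $\eta W_i$.

Now stretch each pattern by $\rho^2$. The excess of the $*$-boxes needs at most $\rho^2\delta$ additional time. The free jobs need at most $2\delta$, by Lemma 3.1(a). Every job thus finishes by $t\delta+O(\delta)$. □

### 3.3 Structural insights

The dynamic program will sweep over the job numbers $1,\dots,n$. We partition the jobs and the machines into *lines*. Each line receives an interval of job numbers as its *lifetime*. Except for some lines with one element, each line also has a *pivot*. The pivot of a job line is a machine, and the pivot of a machine line is a job.

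For a level $\mu$ and a machine $i$ with $W_i\ge\mu$, let $I_i^\mu$ be the smallest interval that contains all neighbors $j$ of $i$ with $w_j\le\mu$.

**Lemma 3.3.** *Lines with the following properties can be computed in polynomial time.*

(a) *The machines of a line have equal mass. The jobs of a line have equal weight and equal release date.*

(b) *In a line with more than one element, the $q$-values of the elements with the pivot are finite and differ by a factor of at most $\rho$.*

(c) *The lifetime of the line of machine $i$ contains all neighbors of $i$.*

(d) *The lifetime of the line of job $j$ contains $j$. It also contains $I_i^{w_j}$ for every regular pair $(i,j)$.*

(e) *Every job number lies in $O(\log N)$ lifetimes.*

*Proof.* Fix a level $\mu$. We consider the machines of mass at least $\mu$ and the jobs of weight at most $\mu$. All pairs among them are comparable.

Take the greedy cover of the nonempty intervals $I_i^\mu$, remove the chosen machines, and repeat. In this way we build $D$ *layers*. Each chosen interval $A=I_a^\mu$ has an *owner* $a$. Its two endpoints are neighbors of $a$. The interval $A^+$ is formed within the layer of $A$.

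Call $A$ *good* for a job $j$ if $j\in A$ and the pair of $j$ with the owner of $A$ is not tiny. We make two observations.

First, suppose that $j$ has a neighbor that is not an owner. Then $j$ is covered in all $D$ layers, by intervals with different owners. By Lemma 3.1(a), one of them is good for $j$.

Second, let $A$ with owner $a$ be good for $j$, and let $i$ be a neighbor of $j$. Let $e$ be the right endpoint of $A$ if $i\ge a$, and the left endpoint otherwise. Then (1) gives

$$q_{aj}\,q_{ie}\;\le\;q_{ae}\,q_{ij}\;\le\;4K^2 . \tag{2}$$

Put $K':=8K^2/\delta$. Since $q_{aj}>\delta/2$, we get $q_{ie}\le K'$. If $(i,e)$ is not tiny, we also get $q_{aj}\le K'$.

*Machines of mass $\mu$.* If $i$ is an owner, its *home* is its own interval, and its pivot is an endpoint of this interval. Otherwise, take any neighbor $j$ of $i$ and an interval $A$ that is good for $j$. The home of $i$ is $A$, and its pivot is the endpoint $e$ from (2). In both cases the home $A$ satisfies $I_i^\mu\subseteq A^+$ by Lemma 2.2, and the pivot $e$ satisfies $q_{ie}\le K'$.

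If $(i,e)$ is tiny, then $i$ forms a line by itself. This happens fewer than $D$ times for each $e$. The other machines are grouped into lines by home, pivot, and $\lceil\log_\rho q_{ie}\rceil$. In all cases the lifetime is $A^+$. This proves (c).

*Jobs of weight $\mu$.* A job $j$ that has only tiny pairs forms a line by itself, with lifetime $\{j\}$. Otherwise, let $(i,j)$ be regular. There is an interval that is good for $j$: if $i$ is an owner we may take its interval, and otherwise the first observation applies. The home of $j$ is a good interval $A$ from the earliest possible layer.

Let $a$ be the owner of $A$. If $q_{aj}\le K'$, the pivot of $j$ is $a$. If not, then $(i,e)$ in (2) is tiny, and the pivot of $j$ is $i$. Thus each home gives rise to at most $2D+1$ pivots, and the $q$-value of $j$ with its pivot lies in $(\delta/2,K']$. Group these jobs into lines by release date, home, pivot, and the rounded-up logarithm to base $\rho$ of this value. The lifetime is $A^+$.

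To verify (d), let $(i',j)$ be any regular pair. Machine $i'$ is not an owner in a layer before that of $A$, since its interval would be good for $j$. So $I_{i'}^\mu$ belongs to the family from which $A$ was chosen, and it meets $A$ in $j$. Lemma 2.2 gives $I_{i'}^\mu\subseteq A^+$.

Properties (a) and (b) hold by construction. Each interval is the home of $O(1)$ lines. By Lemma 2.2, a job number lies in at most $6D$ of the intervals $A^+$ of one level. Summing over the levels gives (e). □

We order each line by the numbers of its elements. Lines are useful because the direction in which their elements improve is known.

**Corollary 3.4.** *Let $j<j'$ lie in a job line with pivot $a$. Then $q_{ij'}\le\rho\,q_{ij}$ for all $i\ge a$, and $q_{ij}\le\rho\,q_{ij'}$ for all $i\le a$. The same holds with the roles of jobs and machines exchanged.*

*Proof.* For $i\ge a$, (1) gives $q_{aj}q_{ij'}\le q_{aj'}q_{ij}$, and Lemma 3.3(b) applies. The other cases are symmetric. □

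### 3.4 Rounding the instance

Let $\gamma\in(0,1)$ be a small constant, to be fixed in Section 3.5. We cut every line into consecutive runs, called *kinds*. In a line with $\nu$ elements, the first $D$ and the last $D$ elements are kinds by themselves. The rest is cut into at most $\lceil1/\gamma\rceil$ runs of at most $\lceil\gamma\nu\rceil$ elements each. A kind inherits the lifetime of its line. So every job number lies in the lifetimes of $O(\log N)$ kinds.

If machine $i$ is in a tiny pair $(i,j)$, then it is a kind by itself. Indeed, by Corollary 3.4, all machines on one side of $i$ in its line form low pairs with $j$, and there are fewer than $D$ of those.

Let $Q$ be a job kind, let $P$ be a machine kind, and let $b=(s,t,\theta,\omega)$ be a box type. Assume that the jobs of $Q$ suit $b$ on the machines of $P$. By Lemma 3.3(a), this does not depend on the choice of members. We say that

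- $(P,b)$ is *free for* $Q$ if all pairs in $P\times Q$ are low;
- $(P,b)$ is *adjacent to* $Q$ if all pairs in $P\times Q$ have $q_{ij}\le\rho^2\theta$, and not all of them are tiny.

Let $T$ denote the number of box types.

**Lemma 3.5.** *There is a relaxed schedule of profit at least $\mathrm{opt}-O(\delta)-8\gamma-12\gamma TM/\delta$ with the following property. Whenever a job of kind $Q$ sends flow to a box of type $b$ on a machine of kind $P$, either the flow is free, $|P|=1$, and $(P,b)$ is free for $Q$, or the flow is charged and $(P,b)$ is adjacent to $Q$.*

*Proof.* Start with the relaxed schedule of Lemma 3.2(a). Its free flow uses tiny pairs, so it goes to machines that are kinds by themselves. We apply Lemma 2.3 in three rounds. Lines with $\gamma\nu<1$ are left alone, since all their kinds have one element. In the other lines, a kind has at most $2\gamma\nu$ elements.

*Round 1.* Consider a job line with pivot $a$. Shift the flow that goes to machines $i\ge a$ to later kinds of the line. Separately, shift the flow that goes to machines $i<a$ to earlier kinds. Each portion keeps its box. If it originally came from job $j$, then Corollary 3.4 gives

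$$q_{ij'}\le\rho\,q_{ij}\qquad\text{for all } j' \text{ in its new job kind.} \tag{3}$$

*Round 2.* Consider the portions of charged flow whose job kind has members strictly on both sides of the pivot of the receiving machine. Shift these portions once more within their job line, in the same direction as before. They are still beyond their original job, so (3) remains true. Their new job kind lies entirely on one side of the pivot of the machine.

Each of the four shifts in a job line loses at most $2\gamma$ times the weight of the line. The total loss so far is at most $8\gamma$. By (3), all free flow now satisfies the claim.

*Round 3.* Consider a machine line with pivot $e$ and a box type $b$. Take the charged flow into the boxes of type $b$ on this line. Shift the part whose job kind contains only jobs $j\ge e$ to later machine kinds. Shift the remaining part, whose job kinds contain only jobs $j\le e$, to earlier machine kinds. No box receives more flow than before.

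Corollary 3.4 and (3) now give $q_{i'j'}\le\rho^2\theta$ for all members $i'$ and $j'$ of the two kinds joined by a portion of charged flow. A machine of mass $W$ receives at most $3W/\delta$ units of charged flow. Hence this round loses at most $12\gamma TM/\delta$.

Finally, if all pairs between the two kinds of a charged portion are tiny, we declare this portion free. Its machine kind has one element in this case. □

The next lemma allows us to account for all partners of a kind at a single position of the sweep.

**Lemma 3.6.** *Each kind has an* anchor *in its lifetime with the following properties.*

(a) *If $(P,b)$ is free for $Q$ or adjacent to $Q$, then the anchor of $Q$ lies in the lifetime of $P$.*

(b) *If $(P,b)$ is adjacent to $Q$, then the anchor of $P$ lies in the lifetime of $Q$.*

*Proof.* As the anchor of a job kind $Q$, take any of its members. In the situation of (a), this job is a neighbor of all machines in $P$, and Lemma 3.3(c) applies.

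For a machine kind $P$, fix a member $i$. As the anchor, take a neighbor $z$ of $i$ of minimum weight. It lies in the lifetime of $P$. Let $(P,b)$ be adjacent to $Q$. Then $(i,j)$ is regular for some $j\in Q$. If $P=\{i\}$, this is part of the definition of adjacency, and otherwise $i$ is in no tiny pair. Since $w_z\le w_j$, we have $z\in I_i^{w_j}$. By Lemma 3.3(d), this interval lies in the lifetime of $Q$. □

### 3.5 The dynamic program

A *census* of a machine kind $P$ states how many of its machines use each pattern. We require these numbers to be multiples of $\lceil\gamma|P|\rceil$ with sum at most $|P|$. The other machines stay empty. Each kind has constantly many censuses.

Given a census, all boxes of type $b$ on $P$ are merged into one *bin* $(P,b)$. The *size* of the bin is the total charged flow that these boxes can receive. The size of a job kind is its total weight. Job kinds and bins are called *nodes*. A bin has the lifetime and the anchor of its machine kind.

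The *unit* of a job kind is $\gamma$ times its total weight. The unit of a bin $(P,b)$ is $\gamma$ times the total mass of $P$. No node has a size of more than $3/(\gamma\delta)$ units.

The program sweeps over $z=1,\dots,n$. For each kind whose lifetime contains $z$, the state records the *residuals* of its nodes and, for a machine kind, its census. When a lifetime begins, we choose the census, and we set the residuals to the sizes rounded down to whole units. When the lifetime ends, this information is forgotten.

At position $z$, the nodes with anchor $z$ are processed one at a time. The step for a node $v$ is as follows.

1. For $v$ and for every node adjacent to $v$, choose an *allowance* and subtract it from the residual of that node. An allowance is a whole number of units of the node and does not exceed its residual.
2. Send a most profitable charged flow between $v$ and its adjacent nodes in which every node stays within its allowance.
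3. If $v$ is a job kind, choose and subtract a further allowance. Send it as free flow to a most profitable bin that is free for $v$ and contains at least one box, if such a bin exists.

By Lemma 3.6, all information needed for this step is in the state. The state consists of $O(\log N)$ entries, each with constantly many values. Hence there are $N^{O(1)}$ states and $N^{O(1)}$ choices per step. A most profitable sequence of choices can be found in polynomial time.

Every such sequence yields a relaxed schedule of the same profit. To see this, spread the flow of a job kind evenly over its jobs, and spread the charged flow of a bin over its boxes in proportion to their capacities.

**Lemma 3.7.** *For a sufficiently small constant $\gamma$, the dynamic program attains profit $\mathrm{opt}-O(\delta)$.*

*Proof.* Take the relaxed schedule of Lemma 3.5, and round the pattern counts of each machine kind down to a census. Kinds with one machine are not affected, so no free flow is lost. In a kind $P$, fewer than $\gamma|P|$ machines are emptied per pattern. With $\Pi$ denoting the number of patterns, the loss is at most $3\gamma\Pi M/\delta$.

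Now view the charged flow as a flow in the bipartite graph of job kinds and bins. If its support contains a cycle, alternately increase and decrease the flow along the cycle until an edge vanishes. This preserves the total at every node. It also preserves the profit, because the profit per unit of flow depends only on the bin. We may therefore assume that the support is a forest. Root each of its trees.

Handle every edge of the forest in the step of its parent node. Each node then needs at most three allowances:

- one for the edge to its parent;
- one for all the edges to its children together;
- one for its free flow.

Round these amounts down to whole units. Their sum is then at most the initial residual, so they are valid choices. Lowering an allowance by $x$ lowers the profit of the step by at most $x$. The rounding thus loses at most three units per node, which is at most $3\gamma(1+TM)$ in total.

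The numbers $T$, $\Pi$, and $M$ do not depend on $\gamma$. So we can choose $\gamma$ such that these losses and the terms involving $\gamma$ in Lemma 3.5 add up to at most $\delta$. □

Together with Lemmas 3.2(b) and 3.1(c), this proves the result of this section.

**Theorem 3.8.** *For every fixed $\delta>0$, the window problem for Monge instances can be solved with additive error at most $\delta$ in deterministic polynomial time.*

## 4 The polynomial time approximation scheme

We return to the objective $\sum_jw_jC_j$ and denote its minimum by $Z^*$. The value of a schedule equals $\int_0^\infty U(t)\,dt$, where $U(t)$ is the weight of the jobs that are not completed by time $t$.

**The partitioning step.** Compute a reference schedule with completion times $C_j^0$ and value at most $2Z^*$, using [20]. Let $\Delta\ge2$ be an integer, and let $p_{\min}$ be the smallest processing time. For a shift $h\in\{0,\dots,\Delta-1\}$, define

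$$t_k:=2^{(k-1)\Delta+h}\,p_{\min}/\Delta\quad(k\ge0),\qquad J_k:=\{j\mid C_j^0>t_{k-1}\}\quad(k\ge1).$$

Only polynomially many of the sets $J_k$ are nonempty.

**Computing partial schedules.** Let $\psi$ be equal to $1$ on $(2^{-\Delta},\frac12]$, to $5$ on $(\frac12,1]$, and to $0$ elsewhere. Put $g(t):=\frac15\int_t^\infty\psi$. For each $k$, apply Theorem 3.8 to $J_k$, measuring time in units of $t_k$ and weight in units of $w(J_k)$.

Let $U_k(t)$ be the weight of the jobs in $J_k$ that the resulting schedule has not completed by time $t$. A job with completion time $C$ contributes $5t_kw_j\big(g(0)-g(C/t_k)\big)$ to $\int\psi(t/t_k)U_k(t)\,dt$. For an unscheduled job, put $C=\infty$. Let $U^*$ be the function $U$ of an optimal schedule. Comparing with the restriction of this schedule to $J_k$ gives

$$\int_0^\infty\psi(t/t_k)\,U_k(t)\,dt\;\le\;\int_0^\infty\psi(t/t_k)\,U^*(t)\,dt+5\delta\,t_k\,w(J_k). \tag{4}$$

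**The concatenation step.** The final schedule consists of phases $k=1,2,\dots$, ending with the first $k$ for which $J_k$ is empty. Phase $k$ first spends $t_{k-1}$ time units on the jobs outside $J_k$, following the reference schedule. It then spends $t_k$ time units on the $k$-th partial schedule. Jobs that have already been run are skipped. All schedules are only delayed, so release dates are respected. We try all shifts $h$ and return the best result.

**Theorem 4.1.** *The problem $\mathrm R\,|\,r_j\,|\sum w_jC_j$ has a deterministic polynomial time approximation scheme on Monge instances. In particular, it has one on instances whose processing time matrix is finite and has rank at most two.*

*Proof.* Let $U_0(t_0)$ stand for the total weight of all jobs. During the first $2t_{k-1}$ time units of phase $k$, the unfinished weight is at most $U_{k-1}(t_{k-1})$. At time $t_{k-1}+t$ into the phase, with $t_{k-1}\le t\le t_k$, it is at most $U_k(t)$. The value of the schedule is therefore at most

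$$2t_0U_0(t_0)+\sum_{k\ge1}\Big(\int_{t_{k-1}}^{t_k}U_k(t)\,dt+2t_kU_k(t_k)\Big)\;\le\;\frac{2Z^*}{\Delta}+\sum_{k\ge1}\int_0^\infty\psi(t/t_k)\,U_k(t)\,dt .$$

Here we used $t_0\le p_{\min}/\Delta$ and the fact that $U_k$ is nonincreasing.

Now apply (4). The integrals on its right-hand side add up to at most

$$Z^*+4\sum_k\int_{t_k/2}^{t_k}U^*(t)\,dt .$$

The intervals $(t_k/2,t_k]$ are disjoint over all pairs $(k,h)$. So for some $h$ this is at most $(1+4/\Delta)Z^*$. The error terms add up to

$$5\delta\,2^\Delta\sum_jw_j\sum_{k:\,t_{k-1}<C_j^0}t_{k-1}\;\le\;10\,\delta\,2^\Delta\sum_jw_jC_j^0\;\le\;20\,\delta\,2^\Delta Z^* .$$

The performance ratio is thus at most $1+6/\Delta+20\,\delta\,2^\Delta$. It is at most $1+\varepsilon$ if we first choose $\Delta$ large and then $\delta$ small. The statement on rank two follows from Lemma 2.1. □

## 5 The lower bound for rank three

We use the following consequence of Dinur's PCP theorem of quasi-linear size [8] and the linear-size reductions of Papadimitriou & Yannakakis [17].

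*There are constants $B\ge2$ and $\kappa>0$ with the following property. A 3-CNF formula with $s$ clauses can be transformed in polynomial time into a graph $G$ with $n\le s\,(\log s)^{O(1)}$ vertices and maximum degree at most $B$, such that satisfiability can be decided from any estimate of the independence number $\alpha(G)$ with additive error at most $\kappa n$.*

By the sparsification lemma [14], ETH rules out algorithms for 3-SAT with running time $2^{o(s)}$. We encode $G$ in a scheduling instance of size $2^{O(\sqrt n)}$. In this section, $n$ denotes the number of vertices.

### 5.1 The construction

We first color the vertices with positive integers $\chi(v)=O(\sqrt n)$ such that different edges receive different unordered pairs of colors. This is a harmonious coloring, cf. [15, 16], and it can be found greedily. When coloring $v$, avoid

- the colors that have already been used $\lceil\sqrt n\,\rceil$ times;
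- the colors of vertices at distance at most two from $v$;
- the colors that already appear on an edge together with the color of a neighbor of $v$.

This excludes at most $\sqrt n+B^2+B^2\lceil\sqrt n\,\rceil$ colors. Number the vertices $1,\dots,n$ in nondecreasing order of color.

Add a loop at every vertex, and call edges and loops *links*. A link with endpoints $u\le v$ has the *span* $[u,v]$. For an edge $e$ with endpoints $u<v$, put

$$x_e:=-2\chi(u)-\chi(v),\qquad y_e:=\chi(u)+2\chi(v).$$

For a loop $e$, put $x_e:=y_e:=0$.

**Lemma 5.1.** *Let $e\ne f$ be links. If an endpoint of $e$ lies in the span of $f$, then $x_f>x_e$ or $y_f>y_e$.*

*Proof.* Different loops have disjoint spans. If exactly one of the two links is a loop, the claim follows because edges have $x<0<y$. So let $e$ and $f$ be edges with spans $[u,v]$ and $[u',v']$, and suppose that $x_f\le x_e$ and $y_f\le y_e$.

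For $A:=\chi(u')-\chi(u)$ and $A':=\chi(v)-\chi(v')$, these inequalities say $2A\ge A'$ and $2A'\ge A$. Hence $A$ and $A'$ are both zero or both positive. The first case is excluded by the coloring. In the second case $u<u'\le v'<v$, so no endpoint of $e$ lies in the span of $f$. □

Let $\sigma\le1/B$ be the reciprocal of an integer, and let $H\ge24$ be a multiple of $1/\sigma$. Both are constants that we choose later. For every link $e$, let $\omega_e:=H^{x_e-y_e}$. For an edge $e$, let

$$N_e:=\sigma/\omega_e,\qquad \tau_e:=\tfrac12 ,$$

and note that $N_e$ is an integer. For the loop $e$ at $v$, let

$$N_e:=1,\qquad \tau_e:=\lambda_v:=1+\sigma(\deg v+1)/2 ,$$

where $\deg v$ is the degree in $G$.

Jobs and machines are given by nonnegative vectors in $\mathbb Q^3$, and processing times are inner products. All release dates are zero.

- For each link $e$ and each endpoint $v$ of $e$, there are $N_e$ jobs with weight $\omega_e$ and vector $\omega_e\,(H^{-x_e},\,H^{-2v},\,H^{2v})$. A loop has only one endpoint and thus only one job.
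- For each vertex $z$, there is a *hub* machine with vector $\frac12(0,\,H^{2z},\,H^{-2z})$.
- For each link $f$ with span $[u',v']$, there are $N_f$ machines with vector $\omega_f^{-1}(\tau_fH^{x_f},\,H^{2u'-1},\,H^{-2v'-1})$.

Since $N_e\le H^{O(\sqrt n)}$, the instance has length $2^{O(\sqrt n)}$ and can be written down within this time.

### 5.2 The analysis

Consider a job of link $e$ and endpoint $v$. On hub $v$ it takes time $\omega_e$. On any other hub it takes at least $\omega_eH/2$. On a machine of link $f$ it takes

$$\frac{\omega_e}{\omega_f}\Big(\tau_fH^{x_f-x_e}+H^{2(u'-v)-1}+H^{2(v-v')-1}\Big). \tag{5}$$

For $f=e$, this lies between $\tau_e$ and $\tau_e+2/H$. We call hub $v$ and the machines of $e$ *proper* for the job.

Put $W_i:=1$ for hubs and $W_i:=\omega_f$ for the machines of link $f$. Then $\sum_iW_i\le3n$. Every improper pair satisfies

$$p_{ij}\ge\frac H2\cdot\frac{w_j}{W_i}\qquad\text{or}\qquad p_{ij}\ge\frac H2 . \tag{6}$$

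For hubs we have just seen this. For a machine of a link $f\ne e$, the first alternative follows from (5) if $v$ lies outside the span of $f$ or if $x_f>x_e$. Otherwise Lemma 5.1 gives $y_f>y_e$. The first summand of (5) equals $\tau_fH^{y_f-y_e}$, so the second alternative holds.

**Lemma 5.2.** *The optimum $Z^*$ satisfies*

$$\Big|\,Z^*-\sum_v\lambda_v+\frac\sigma2\,\alpha(G)\Big|\;\le\;\Big(B^2\sigma^2+\frac{24}H\Big)n .$$

*Proof.* For the upper bound on $Z^*$, let $X$ be a maximum independent set. For $v\in X$, put the loop job of $v$ on hub $v$, and put each edge job with endpoint $v$ alone on a machine of its edge. For $v\notin X$, put the loop job on its loop machine and the edge jobs on hub $v$, where they cost at most $B^2\sigma^2$ together. The value of this schedule is at most

$$|X|+\sum_{v\notin X}\lambda_v+\frac\sigma2\sum_{v\in X}\deg v+\Big(B^2\sigma^2+\frac4H\Big)n .$$

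The first three terms add up to $\sum_v\lambda_v-\frac\sigma2|X|$.

For the lower bound, take any schedule and remove idle time. Move every improperly placed job to the end of the hub of its endpoint. There it finishes by time $1+B\sigma\le2$. So only jobs that previously finished before time $2$ can be delayed. These jobs satisfy the first alternative of (6), and hence those from machine $i$ weigh at most $4W_i/H$. The value increases by at most $24n/H$.

Now all jobs are on proper machines. Let $X$ be the set of vertices whose loop job is on the hub. The processing times of the loop jobs contribute at least $|X|+\sum_{v\notin X}\lambda_v$.

On a hub, weights equal processing times. So a job of edge $e$ that shares a hub with the loop job contributes an additional $\omega_e$, whichever of the two comes first. If $k$ jobs share a machine of edge $e$, they cost at least

$$\omega_e\,\frac{k(k+1)}4\;\ge\;\omega_e\max\Big\{\frac k2,\;k-\frac12\Big\}.$$

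An edge with one endpoint in $X$ therefore contributes at least $N_e\omega_e/2=\sigma/2$. An edge with both endpoints in $X$ contributes at least $(2N_e-N_e/2)\,\omega_e=3\sigma/2$. If $X$ spans $e(X)$ edges, the value is at least

$$|X|+\sum_{v\notin X}\lambda_v+\frac\sigma2\Big(\sum_{v\in X}\deg v+e(X)\Big)\;=\;\sum_v\lambda_v-\frac\sigma2\big(|X|-e(X)\big).$$

Deleting one endpoint of each edge inside $X$ shows that $|X|-e(X)\le\alpha(G)$. □

**Theorem 5.3.** *Assume ETH. There is an $\varepsilon>0$ such that, for every $c>0$, no algorithm with running time $2^{O((\log L)^{2-c})}$ on inputs of length $L$ achieves ratio $1+\varepsilon$ for $\mathrm R\,|\,|\sum w_jC_j$ on instances of rank at most three. This holds even if a nonnegative factorization of rank three is given.*

*Proof.* Since $\lambda_v\le2$, Lemma 5.2 gives $Z^*\le4n$. By the same lemma, the value of a $(1+\varepsilon)$-approximate schedule determines $\alpha(G)$ up to an error of

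$$\frac2\sigma\Big(B^2\sigma^2+\frac{24}H+4\varepsilon\Big)n .$$

This is at most $\kappa n$ if we choose first $\sigma$ small, then $H$ large, and then $\varepsilon$ small.

We may assume that $c\le1$. As $\log L=O(\sqrt n)$, the construction and the algorithm together take time $2^{O(n^{1-c/2})}=2^{o(s)}$. This contradicts ETH. □

Theorems 4.1 and 5.3 together determine the largest rank that admits an approximation scheme in polynomial time.

**Corollary 5.4.** *Assume ETH, and let $d$ be a positive integer. The problem of minimizing the total weighted completion time on unrelated machines with a finite processing time matrix of rank at most $d$ has a PTAS if and only if $d\le2$. This holds both with and without release dates.*
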